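# A Sharp Near-Critical Pinning Threshold for Phase Coexistence in the SK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A disorder-dependent external field can make Glauber dynamics for the Sherrington–Kirkpatrick model exponentially slow at $\beta=19/20$. We show that no field is needed. For every $\beta\in[7/8,1)$, with high probability, conditioning an explicit quarter of the spins of the zero-field model to equal $+1$ gives mixing time $e^{\Omega(n)}$. A further conditioning gives a covariance matrix of norm $\Omega(n)$, so spectral independence fails at these temperatures.

We then determine how many spins must be fixed to obtain such a covariance. As $\beta\uparrow1$, the answer is $(1+o(1))(1-\beta)^2n$. Above this threshold we construct two wells and compute the barrier between them. Below it, every pinning, and every field of any strength supported on that many sites, leaves a covariance of norm $o(n)$. This converse concerns equilibrium and does not assert rapid mixing.

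## 1 Model and main theorems

Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Put
$$\mathcal H(x)=\tfrac\beta2x^\top Wx,\qquad \mu_h(x)=Z_h^{-1}e^{\mathcal H(x)+h^\top x},\qquad x\in\{\pm1\}^n .$$
A *pinning* is a vector $\sigma\in\{\pm1\}^C$ with $C\subseteq[n]$, extended by zero outside $C$. We write $\mu^\sigma=\mu_0(\cdot\mid X_C=\sigma)$, and $t_{\rm mix}(\mu^\sigma)$ for the $1/4$-mixing time of the heat-bath chain on the free spins. Throughout, $\tau=1-\beta$. "With high probability" refers to $n\to\infty$ at fixed $\beta$.

**Theorem 1.1 (An explicit pinning with slow mixing).** *Fix $\beta\in[7/8,1)$. Let $C$ consist of the $\lfloor n/4\rfloor$ sites where the top eigenvector of $W$ is smallest in absolute value, and let $\sigma\equiv+1$ on $C$. There is $c>0$ such that, with high probability, $t_{\rm mix}(\mu^\sigma)\ge e^{cn}$ and some extension $\sigma'$ of $\sigma$ satisfies $\|\operatorname{Cov}\mu^{\sigma'}\|_{\rm op}\ge cn$.*

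**Theorem 1.2 (Sharp number of pinned spins).** *Fix $A>0$ with $A\ne1$. The following holds for all sufficiently small $\tau>0$.*

*(a) If $A<1$, then*
$$\frac1n\sup_{h:\ |\operatorname{supp}h|\le A\tau^2n}\|\operatorname{Cov}\mu_h\|_{\rm op}\xrightarrow{\ \mathbb P\ }0 .$$
*The same holds uniformly over pinnings of at most $A\tau^2n$ spins.*

*(b) If $A>1$, then with high probability some pinning $\sigma$ of $\lfloor A\tau^2n\rfloor$ spins satisfies*
$$\frac1n\log t_{\rm mix}(\mu^\sigma)\ge\left[\frac{(\sqrt A-1)^2(2\sqrt A+1)}6-\tau^{1/200}\right]\tau^3 ,$$
*and some pinning $\sigma'$ of at most $A\tau^2n$ spins satisfies $\|\operatorname{Cov}\mu^{\sigma'}\|_{\rm op}\ge cn$, where $c=c(A,\tau)>0$.*

**Overview.** If $\varepsilon n$ sites are removed and $S$ is the set that remains, the TAP Hessian at the origin becomes $\beta W_{S,S}-1-\beta^2(1-\varepsilon)$. Removing sites where the top eigenvector nearly vanishes keeps $\lambda_{\max}(W_{S,S})$ near $2$. The top eigenvalue of the Hessian is then about $\beta^2\varepsilon-\tau^2$, which suggests the threshold.

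Pinned spins, however, also exert a field, and its effect enters at the same order. For (b), we choose their signs so that this field nearly misses the spectral edge. For (a), we must show that no choice of sites and signs can exploit it. Both parts rest on one structure lemma: the relevant TAP critical points look like Gaussian vectors with an explicit cubic correction, uniformly over the pinned set.

**Remark 1.3 (Earlier work).** The obstruction in [1] is at $\beta=19/20$. It freezes about 58% of the spins and applies a compensating field to all the others. The idea of keeping the sites where a leading mode is large comes from that paper. Gufler, Schertzer and Schmidt [2] had shown earlier that the TAP functional can be non-concave for $\beta<1$.

On the positive side, rapid mixing under all fields, and hence under all pinnings, is known for $\beta<1/2$ [3, 4, 5]. Boban, Li and Oveis Gharan [6] prove polynomial mixing slightly beyond $1/2$. For the unpinned zero-field model and all $\beta<1$, the preprint [7] gives a spectral gap, and [8] gives efficient sampling by annealing.

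The proof has four parts:

(i) a TAP formula valid for all fields and pinnings at once (Section 2);

(ii) a replica-symmetric computation proving Theorem 1.1 (Section 3);

(iii) the structure of approximate critical points (Sections 4 and 5);

(iv) uniqueness below the threshold and two wells above it (Sections 6 and 7).

## 2 A uniform TAP formula

We normalize $\langle x,y\rangle=x^\top y/n$ and $\|x\|^2=\langle x,x\rangle$. Scalar functions act coordinatewise, $\operatorname{Av}$ is the average over coordinates, and $P_C$ is the coordinate projection. Always $S=[n]\setminus C$. The *face* of $\sigma$ is $\{M\in[-1,1]^n:P_CM=\sigma\}$. We work on the event $\|W\|_{\rm op}\le3$.

With $I(y)=\int_0^y\operatorname{artanh}$, the TAP functional is
$$F(M)=\frac\beta2\langle M,WM\rangle-\operatorname{Av}I(M)+\frac{\beta^2}4(1-Q)^2,\qquad Q=\|M\|^2 .$$
Put $F_h=F+\langle h,\cdot\rangle$. Let $B_k(M,\delta)$ be the set of $k$-tuples of configurations for which every $\langle x^i,M\rangle$ and every $\langle x^i,x^j\rangle$, $i\ne j$, differs from $Q$ by less than $\delta$.

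**Lemma 2.1 (Replicated free energy).** *Let $\beta\le1$ and $\eta>0$. If $\delta$ is small enough and $k$ is large enough, then with high probability, for all $M\in[-1,1]^n$,*
$$\Big|\frac1{kn}\log\sum_{B_k(M,\delta)}e^{\sum_i\mathcal H(x^i)}-\log2-F(M)\Big|\le\eta .$$

*Proof.* Theorem 1 of Chen, Panchenko and Subag [9] is this statement, for any $\beta$, with $\log2+F(M)$ replaced by $\mathcal H(M)/n+\inf_\zeta\mathcal T(\zeta)$. Here $\zeta$ ranges over distribution functions on $[Q,1]$,
$$\mathcal T(\zeta)=\frac1n\sum_i\inf_x\big(U_\zeta(Q,x)-M_ix\big)-\frac{\beta^2}2\int_Q^1s\zeta(s)\,ds,$$
and $U_\zeta$ solves $\partial_sU=-\frac{\beta^2}2(U_{xx}+\zeta U_x^2)$ with $U(1,x)=\log2\cosh x$. The choice $\zeta\equiv1$ gives $\log2+F(M)$. We check that it is optimal.

For $|a|<1$, let $dX=\beta^2\tanh X\,ds+\beta\,dB$ with $X_Q=\operatorname{artanh}a$. Then $a_s=\tanh X_s$ is a martingale and $\mathbb Ea_s^2\le a^2+\beta^2(s-Q)$. Let $dY=\beta^2\zeta a_s\,ds+\beta\,dB$ with $Y_Q=x$. Itô's formula gives
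$$U_\zeta(Q,x)\ge\mathbb E\log2\cosh Y_1-\frac{\beta^2}2\int_Q^1\zeta\,\mathbb Ea_s^2\,ds,$$
with equality for $\zeta\equiv1$ and $x=X_Q$. By convexity, $\log\cosh Y_1\ge\log\cosh X_1+a_1(Y_1-X_1)$. Hence
$$U_\zeta(Q,x)-ax\ge U_1(Q,X_Q)-aX_Q-\frac{\beta^2}2\int_Q^1(1-\zeta)\,\mathbb Ea_s^2\,ds .$$
Averaging over $a=M_i$, with $a=\pm1$ covered by continuity, gives
$$\mathcal T(\zeta)-\mathcal T(1)\ge\frac{\beta^2}2\int_Q^1(1-\zeta)(1-\beta^2)(s-Q)\,ds\ge0 .\qquad\square$$

**Proposition 2.2 (Uniform bounds).** *Let $\beta\le1$ and $\eta>0$. With high probability the following hold simultaneously.*

*(a) For every $h$ and every convex $K\subseteq[-1,1]^n$,*
$$\frac1n\log\sum_{x\in K\cap\{\pm1\}^n}e^{\mathcal H(x)+h^\top x}\le\log2+\sup_KF_h+\eta .$$

*(b) For every pinning $\sigma$, every $M$ in its face, and every $\|a\|\le1$,*
$$\frac1n\log\sum_{x_C=\sigma,\ |\langle a,x-M\rangle|\le\eta}e^{\mathcal H(x)}\ge\log2+F(M)-\eta .$$

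*(c) For every $h$, $\ \frac1n\log Z_h\ge\log2+\max F_h-\eta$.*

*Proof.* (a) By Ramsey's theorem there is $R=R(k,\delta)$ such that any $R$ configurations include $k$ whose pairwise overlaps lie in an interval of length $\delta/4$. So $k$ independent samples from $\mu_h(\cdot\mid K)$ have this property with probability at least $\binom Rk^{-1}$.

For $k>4/\delta$, such a tuple belongs to $B_k(M,\delta)$, where $M\in K$ is its barycenter. There are at most $(k+1)^n$ barycenters, and the field term depends only on the barycenter. Apply Lemma 2.1, take $k$th roots, and choose $k$ large.

(b) For a tuple in $B_k(M,\delta)$, the Gram matrix of the vectors $x^i-M$ has norm at most $4+3k\delta$. Given $\eta'>0$, call $x$ good if $|\langle a,x-M\rangle|\le\eta'$ and $|\langle\sigma,x-M\rangle|\le\eta'$. At most a fraction $\theta=2(4/k+3\delta)/\eta'^2$ of the tuple is not good. Since $Z_0\le e^{3n}$, Lemma 2.1 shows that the good configurations have total weight at least $\exp\{n(\log2+F(M)-\eta'-O(\theta))\}$.

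A good configuration disagrees with $\sigma$ at no more than $\eta'n/2$ sites. Correcting them changes $\langle a,x\rangle$ and $\mathcal H/n$ by $O(\sqrt{\eta'})$, and the correction map is at most $e^{O(\sqrt{\eta'})n}$-to-one. Take $\eta'$ and then $\theta$ small.

(c) Let $C=\{i:|h_i|>R\}$ and $\sigma=\operatorname{sgn}h$ on $C$. Moving a maximizer to the face of $\sigma$, by a normalized $\ell^1$ distance $d$, changes $F_h$ by at least $Rd-O(\sqrt d)\ge-O(1/R)$. Take $R$ large and apply (b) with $a=P_Sh/R$ and tolerance $R^{-2}$. $\square$

**Corollary 2.3 (A priori bound).** *For $\beta\le1$, with high probability and uniformly in $M$,*
$$F(M)-F(0)\le-\tfrac12\tau^2Q-\tfrac14\beta\tau Q^2+o(1).$$

*Proof.* Let $F^{(1)}$ be the functional at $\beta=1$. Proposition 2.2(c) and Markov's inequality for $Z_0$ give $F^{(1)}(M)\le F^{(1)}(0)+o(1)$. Now
$$F(M)-F(0)=\beta\big(F^{(1)}(M)-F^{(1)}(0)\big)-\tau\operatorname{Av}I(M)+\tfrac14\beta\tau(2Q-Q^2),$$
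and $I(y)\ge y^2/2$. $\square$

Pinning destroys the spin-flip symmetry, so our wells need not have equal mass. The next lemma balances them.

**Lemma 2.4 (Bottleneck and balancing).** *Fix $t_0,c>0$ and let $\|u\|=1$. Put*
$$\mathcal B=\{|\langle u,x\rangle|\le t_0\},\qquad \mathcal W_\pm=\{\pm\langle u,x\rangle>t_0/2\}.$$
*Suppose that $\nu=\mu^\sigma$ satisfies $\nu(\mathcal B)\le e^{-cn}\min_\pm\nu(\mathcal W_\pm)$ and $|\log(\nu(\mathcal W_+)/\nu(\mathcal W_-))|\le D$. Then, for large $n$, $t_{\rm mix}(\nu)\ge e^{cn}/4$. Moreover, some extension of $\sigma$ by at most $8D/t_0^2+O_{t_0}(1)$ spins has covariance norm at least $c'n$, where $c'=c'(t_0)>0$.*

*Proof.* Assume $\nu(\mathcal W_+)\le\nu(\mathcal W_-)$. One flip changes $\langle u,x\rangle$ by at most $2/\sqrt n$, so the chain can leave $\mathcal W_+$ only from $\mathcal B$. The conductance bound gives the first claim.

We now pin spins one at a time, writing $\nu$ for the current measure and $\nu_\pm=\nu(\cdot\mid\mathcal W_\pm)$. Put
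$$Y=\log\frac{\nu(\mathcal W_+)}{\nu(\mathcal W_-)},\qquad R=\frac{\nu(\mathcal B)}{\nu(\mathcal W_+)},$$
and stop when $Y\ge0$ or $R\ge1/4$. Before stopping, $\nu_\pm(\mathcal B)\le1/4$.

The local fields $\ell_i=\beta\sum_{j\ne i}W_{ij}x_j$ satisfy $\|\ell\|\le6$. So all but $t_0^2n/8$ sites satisfy $\mathbb E_{\nu_+}\ell_i^2+\mathbb E_{\nu_-}\ell_i^2\le r:=576/t_0^2$. The means of $\nu_\pm$ are at distance at least $t_0$. Hence they differ by at least $t_0/\sqrt2$ at one of these sites $i$, which is necessarily free.

Under either $\nu_\pm$, with probability at least $1/2$ we have $x\notin\mathcal B$ and $|\ell_i|\le2\sqrt r$. For such $x$, flipping $x_i$ stays in the same well. Thus both values of $x_i$ have $\nu_\pm$-probability at least $e^{-K}:=e^{-4\sqrt r}/4$.

Pin $x_i$ to a value drawn from $\nu_+$. Then $R$ is a martingale. The increments of $Y$ are bounded by $K$, and by Pinsker's inequality their conditional means are at least $t_0^2/4$. By optional stopping, the expected number of steps is at most $4(D+K)/t_0^2$, and $R$ reaches $1/4$ with probability at most $4e^{-cn}$.

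Some outcome therefore stops within $8(D+K)/t_0^2$ steps with $0\le Y\le K$ and $R<1/4$. Both wells then have mass bounded below, and so does $\operatorname{Var}\langle u,X\rangle\le\|\operatorname{Cov}\|_{\rm op}/n$. $\square$

## 3 An explicit pinning

*Proof of Theorem 1.1.* Let $g$ be a standard Gaussian vector, $u=g/\|g\|$, $P$ the projection onto $u^\perp$, and $\Gamma$ an independent GOE matrix. Both $W$ and $2uu^\top/n+P\Gamma P$ have Haar eigenframes independent of their eigenvalues. Both eigenvalue lists are uniformly within $o(1)$ of the semicircle quantiles. We may therefore couple the two matrices to within $o(1)$ in operator norm, with $u$ the top eigenvector of $W$. Up to $o(n)$ sites, $C=\{i:|g_i|\le a\}$, where $\mathbb P(|g_1|\le a)=1/4$.

For independent standard Gaussians $g_1,z$, define
$$\Psi(t,\lambda,s)=\beta t^2-\lambda t+\mathbb E\big[\log\cosh(\lambda g_1+\beta\sqrt s\,z);\,|g_1|>a\big]+\frac{\beta^2}4(1-t^2-s)^2 .$$
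Choose $s_0\in[1/4,1]$ with $s_0=1-\frac34b_0$, where $b_0=\mathbb E\operatorname{sech}^2(\beta\sqrt{s_0}z)$. Put $v_a=\mathbb E[g_1^2;|g_1|>a]$.

The point $(0,0,s_0)$ is critical for $\Psi$. There $\Psi_{ts}=\Psi_{\lambda s}=0$ and $\Psi_{\lambda\lambda}=v_ab_0$. Also $\Psi_{ss}>0$, because $(\tanh^2)''\le2$. For small $t$, the implicit function theorem gives $(\lambda(t),s(t))$ solving $\Psi_\lambda=\Psi_s=0$. The resulting value $\Psi_*(t)$ satisfies $\Psi_*'(0)=0$ and
$$\frac{\Psi_*''(0)}\beta=2-\frac34\gamma-\frac1{v_a\gamma},\qquad\gamma=\beta b_0\in(0,1).\tag{1}$$

*The curvature is positive.* Since $a<1/3$, we have $v_a\ge1-a^2/12>0.99$. The inequality $\operatorname{sech}^2y\ge e^{-y^2}$ gives $b_0^{-2}\le1+2\beta^2s_0$, that is,
$$\gamma^{-2}\le\beta^{-2}+2-\tfrac32\gamma\beta^{-1}.$$
The right side increases with $\beta^{-1}\in[1,8/7]$, so $\gamma^{-2}+\frac{12}7\gamma\le\frac{162}{49}<3.31$. This left side decreases on $(0,1]$ and exceeds $3.32$ at $0.68$. Hence $\gamma>0.68$.

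Expression (1) increases with $\gamma$, so it exceeds $2-0.51-1/0.6732>0.004$. Fix a small $t_*>0$ with $\Psi_*(\pm t_*)>\Psi_*(0)$.

*The slab.* On $\mathcal B$ we have $\langle x,Wx\rangle\le\langle x,\Gamma x\rangle+O(t_0)$. Under the pinning, $\Gamma$ defines an SK model on $S$ with independent Gaussian fields of variance $\beta^2|C|/n$. Guerra's replica-symmetric upper bound [10] and Gaussian concentration give
$$\frac1n\log\sum_{x\in\mathcal B,\ x_C=\sigma}e^{\mathcal H(x)}\le\tfrac34\log2+\Psi(0,0,s_0)+O(t_0).\tag{2}$$

*The wells.* Take $t=\pm t_*$ with its $\lambda,s$, and put $b=1-t^2-s$. Let $M(y)_i=\tanh(\lambda g_i+y_i)$ if $|g_i|>a$, and $M(y)_i=1$ otherwise. Starting from $y^0$ with independent $N(0,\beta^2s)$ entries and $f^{-1}=0$, iterate
$$f^k=M(y^k)-tg,\qquad y^{k+1}=\beta\Gamma f^k-\beta^2bf^{k-1}.$$
By state evolution [11, 12], the empirical law of $(g,y^1,\dots,y^k)$ converges in Wasserstein-2 distance. In the limit the $y^j$ are centered jointly Gaussian, independent of $g$, with $\mathbb Ey^{j+1}y^{k+1}=\beta^2\mathbb Ef^jf^k$.

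The equations $\Psi_\lambda=\Psi_s=0$ say that $\mathbb Eg_1M=t$ and $\mathbb EM^2=s+t^2$. Thus the variance stays $\beta^2s$, and $b=\mathbb E\,\partial_yM$ is the correct Onsager coefficient. Since $\beta<1$ and $M$ is 1-Lipschitz, $\mathbb E(f^k-f^{k-1})^2\to0$. As $n\to\infty$ and then $k\to\infty$, Gaussian integration by parts gives
$$\beta\langle f^k,\Gamma f^k\rangle=\langle f^k,y^{k+1}\rangle+\beta^2b\langle f^k,f^{k-1}\rangle\to2\beta^2sb .$$
The energy term of $F(M(y^k))$ therefore tends to $\beta t^2+\beta^2sb$. Using $I(\tanh\theta)=\theta\tanh\theta-\log\cosh\theta$ and $I(1)=\log2$, we obtain
$$F(M(y^k))\to\Psi_*(t)-\tfrac14\log2 .$$
After changing $o(n)$ coordinates, $M(y^k)$ lies in the face of $\sigma$. For small $t_0$, Proposition 2.2(b) and (2) verify the hypothesis of Lemma 2.4. $\square$

## 4 Gaussian behavior near the spectral edge

From now on $A$ is fixed and $\tau$ is small. Inside $F$, replace the eigenvalues of $W$ by deterministic semicircle quantiles, the largest being $2$. This changes $F$ by $o(1)$ uniformly, so Proposition 2.2 and Corollary 2.3 remain valid. Set $L=2-W$ and $\varphi(y)=\operatorname{artanh}y-y$. Then $0\preceq L\preceq4$ and
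$$-\nabla F(M)=\beta LM+(\tau^2-\beta^2Q)M+\varphi(M).\tag{3}$$

**Scales.** A *level* is a number $\kappa=2^j\tau\le\tau^{1/3}$ with $j\ge0$. We write $X\lesssim Y$ or $X=\widetilde O(Y)$ if $X$ is bounded, in absolute value or norm, by $Y$ times a fixed power of $\log(1/\kappa)$. Put
$$\alpha=\tfrac1{80},\qquad\Lambda=\log^3(1/\kappa),\qquad x_0=\kappa^{7/5}.$$
The *scales* are $x=x_0,2x_0,4x_0,\dots$, up to the first one that is at least $4$. Let $x_1$ be the scale in $[\kappa^{1/20},2\kappa^{1/20})$.

Let $\Pi_x$ be the spectral projection of $L$ on $[0,x]$. Its rank is at most $x^{3/2}n$. Write $\Pi=\Pi_{x_0}$, let $V$ be its range, and put
$$G=L^{-1}(1-\Pi),\qquad G_1=L^{-1}(1-\Pi_{x_1}),\qquad G_0=G-G_1 .$$
The weights $\omega_x=\kappa+x^{3/4}$ satisfy
$$\omega_x/x\lesssim\kappa^{-2/5},\qquad\omega_x^2/x\lesssim\kappa^{3/5}+x^{1/2}.\tag{4}$$
For $y\perp V$, define $\mathfrak c(y)=\sum_{x>x_0}\omega_x\|(\Pi_x-\Pi_{x/2})y\|$. Note that $\mathfrak c(y)\lesssim\|y\|$.

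**Regular vectors.** Given $C$, a vector $z$ is *regular of size $\ell$ and cost $\Omega$* if
$$z=P_S(a+Gs+y),\qquad a\in V,\quad s\in\mathbb R^C,\quad y\perp V,$$
where $\|a\|,\|Gs\|,\|y\|\le3\ell$ and $\kappa^{21/20}\ell+\kappa\|Gs\|+\mathfrak c(y)\le\Omega$.

**Test functions.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Consider the monomials of degree at most six in variables $(y_j)_{j\in J}$, $J\subseteq\{1,2,3\}$, multiplied by $\prod_{j\in J}\chi(y_j/\Lambda)$. A *test function* is a linear combination, with $O(1)$ coefficients, of these functions and their first derivatives.

For a centered Gaussian vector $Z$ with covariance $\Sigma$, let $f^\perp$ be $f(Z)$ minus its $L^2$ projection onto the linear forms in $Z$. Then
$$\mathbb Ef^\perp g^\perp=\mathbb Efg-(\mathbb E\nabla f)^\top\Sigma\,\mathbb E\nabla g .$$
For test functions and bounded $\Sigma$, Gaussian interpolation shows that this quantity and $\mathbb Ef$ are $\widetilde O(1)$-Lipschitz in $\Sigma$. Removing the cutoffs changes them by $O(\kappa^{10})$.

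**Lemma 4.1 (Uniform Haar estimates).** *With high probability, the following hold for all levels $\kappa$ and all $C$ with $|C|\le\kappa^2n$.*

*(a) For every set $T$ and scale $x$, $\|P_T\Pi_x\|_{\rm op}\lesssim x^{3/4}+\sqrt{|T|/n}$. In particular, $\|Gs\|\lesssim\kappa^{-2/5}\|s\|$ for $s\in\mathbb R^C$, and $\|P_Cy\|\lesssim\mathfrak c(y)$ for $y\perp V$.*

*(b) For $s\in\mathbb R^C$, $\|P_CGs-s\|\lesssim\kappa^{3/5}\|s\|$.*

*(c) A regular vector of size $\ell$ and cost $\Omega$ is within $\widetilde O(\Omega)$ of a vector whose entries are bounded by $\Lambda\ell/2$.*

*(d) If $z_1,z_2,z_3$ are regular of size $1$ and cost $\Omega$, and $f$ is a test function, then $\operatorname{Av}f(z)=\mathbb Ef(Z)+\widetilde O(\Omega)$. Here $\Sigma$ is the Gram matrix of $z$.*

*(e) Let $a_1,a_2,a_3\in V$ have norms at most $3$ and Gram matrix $\Sigma$. For test functions $f,g$,*
$$\langle f(a),G_1g(a)\rangle=\mathbb Ef^\perp g^\perp+\widetilde O(\kappa^{1/40}).$$
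*If $g$ is odd and $|T|\le\kappa n$, then $\|P_TG_1g(a)\|\lesssim\kappa^{9/20}$.*

*Proof.* We use Milman's method of concentration and nets. An $\ell$-Lipschitz function on $SO(n)$ deviates from its mean by $\ell t$ with probability at most $2e^{-cnt^2}$ [13]. For a family of $\exp(\widetilde O(\omega^2)n)$ such functions, all deviations are therefore $\widetilde O(\ell\omega)$. We apply this to nets of mesh $\kappa^{20}$, whose discretization errors are negligible below. There are $\exp(\widetilde O(\kappa^2)n)$ sets $C$. Let $O\in SO(n)$ be the Haar eigenframe of $L$.

(a) Fix the eigencoordinates of a unit vector in the range of $\Pi_x$. Its distance to the cube $\{\max_i|y_i|\le\log(1/\kappa)\}$ is 1-Lipschitz in $O$ and has mean at most $\kappa^{10}$ for large $n$. So this distance is $\widetilde O(x^{3/4})$ for all such vectors. This proves (a), using (4).

(b) For a unit vector $s\in\mathbb R^C$, concentration gives $\|\Pi_xs\|=(\operatorname{Tr}\Pi_x/n)^{1/2}+\widetilde O(\kappa)$. This holds for all real $x\ge x_0$, since there are at most $n$ distinct projections. Integrating in $G=\int_{x_0}^\infty(\Pi_x-\Pi)x^{-2}dx$ gives
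$$\langle s,Gs\rangle=\operatorname{Tr}G/n+\widetilde O(\kappa^{3/5}).$$
The semicircle integral of $(2-\lambda)^{-1}$ is $1$, so $\operatorname{Tr}G/n=1-O(\sqrt{x_0})$.

(c) The spaces $\mathcal U_x=P_S(\operatorname{ran}\Pi_x+G\mathbb R^C)$ increase with $x$ and have dimension at most $\omega_x^2n$. Conjugating $W$ by an independent Haar rotation $R$ of $\mathbb R^S$ preserves its law and replaces $\mathcal U_x$ by $R\,\mathcal U_x$.

Condition on $W$, use concentration in $R$, and take a union bound over $C$. This shows that every unit vector of $\mathcal U_x$ is within $\widetilde O(\omega_x)$ of the cube in (a). Apply this to $P_SGs$ and to each dyadic piece of $y$ restricted to $S$. For $a$, use the bound in (a), where $x_0^{3/4}=\kappa^{21/20}$. Summing the $O(\log(1/\kappa))$ pieces proves (c).

(d) Put $D(z)=\operatorname{Av}f(z)-\mathbb Ef(Z)$. For bounded triples $a$ in $V$, concentration in $O$ gives $D(a)=\widetilde O(\kappa^{21/20})$. No union bound over $C$ is needed here. Restricting to $S$ changes $D$ by $\widetilde O(\kappa^2)$, by (a).

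For bounded triples $z,z'$ in $\mathcal U_x$, the function $R\mapsto D(Rz)-D(Rz')$ is $\widetilde O(\|z-z'\|)$-Lipschitz, because the first two derivatives of $f$ are $\widetilde O(1)$. Its mean is $\widetilde O(\kappa^2)$. Hence, uniformly in $C,z,z'$,
$$D(z)-D(z')=\widetilde O(\omega_x\|z-z'\|+\kappa^2).$$
Start from $P_Sa$, add $P_SGs$, and then add the restricted dyadic pieces of $y$ in increasing order. Summing the increments proves (d).

(e) With the eigencoordinates of $a$ fixed, $\langle f(a),G_1g(a)\rangle$ is $\widetilde O(1/x_1)$-Lipschitz in $O$. Its deviations are thus $\widetilde O(\kappa)$, uniformly in $a$.

Given $a$, rotation invariance shows that the mean of $G_1$ is a multiple of the projection onto $\operatorname{span}(a)^\perp$. The multiple is $\operatorname{Tr}G_1/n+o(1)=1-O(\sqrt{x_1})$. The law of large numbers now gives the first claim.

For a fixed unit vector $s$ and odd $g$, the quantity $\langle s,G_1g(a)\rangle$ has mean zero, since its conditional mean is odd in $a$. A union bound over $\kappa n$-sparse $s$ gives the bound $\widetilde O(\sqrt\kappa/x_1)$. $\square$

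## 5 Structure of approximate critical points

We work on the event of Lemma 4.1. For $M\in[-1,1]^n$, write $m=P_SM$ and $q=\|m\|^2$. Call $M$ *admissible* for $C$ at level $\kappa$ if
$$|C|\le\kappa^2n,\qquad q\le\kappa,\qquad\|\beta P_SLM+\varphi(m)-qm\|\le2\kappa^2 .\tag{5}$$
For such $M$, put
$$a=\Pi M,\qquad s=P_CLM,\qquad T=\{i:|m_i|>\Lambda\sqrt\kappa\},\qquad \varphi_T=P_T\varphi(m),$$
and let $\widehat H(y)=(y^3/3-qy)\,\chi\big(y/(\Lambda\sqrt\kappa)\big)$. This function is bounded by $\widetilde O(\kappa^{3/2})$ and is $\widetilde O(\kappa)$-Lipschitz.

**Lemma 5.1 (Gaussian part and cubic response).** *If $M$ is admissible, then $z=m+P_SG_1\widehat H(a)$ is regular of size $\sqrt\kappa$ and cost $\widetilde O(\kappa^{3/2+\alpha})$. Moreover,*
$$\|m-a\|\lesssim\kappa^{3/5},\qquad|T|/n\lesssim\kappa^2,\qquad\|\varphi_T\|\lesssim\kappa^{3/2+\alpha},\tag{6}$$
$$s=P_CM-P_Ca+\widetilde O(\kappa^{3/2+\alpha}).\tag{7}$$

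*Proof.* *Step 1: energy bound.* Pair the vector in (5) with $m$. Since $y\varphi(y)\ge0$ and $\|P_CM\|\le\kappa$,
$$\beta\langle M,LM\rangle\le\kappa\|s\|+O(\kappa^2).$$
Also $\|s\|^2\le\|LM\|^2\le4\langle M,LM\rangle$. Hence $\|LM\|$, $\|s\|$ and $\|\varphi(m)\|$ are $O(\kappa)$.

Put $N=\varphi(m)-qm$. Since $\tau\le\kappa$, we can write $LM+N=s+r$ with $\|r\|=O(\kappa^2)$. Therefore
$$M=a+Gs+G(r-N).\tag{8}$$
By Lemma 4.1(a) and (4), we have $\|Gs\|+\|Gr\|\lesssim\kappa^{3/5}$ and $\mathfrak c(Gr)\lesssim\kappa^{8/5}$. Thus $m$ is regular of size $\sqrt\kappa$ and cost
$$\Omega:=\kappa^{31/20}+\kappa\|Gs\|+\mathfrak c(G(r-N)).$$
We bound $\Omega$ together with $\xi:=\|\varphi_T\|=O(\kappa)$.

*Step 2: the nonlinearity nearly misses the edge.* Lemma 4.1(c) gives $\|P_Tm\|\lesssim\Omega$, and so $|T|/n\lesssim\Omega^2/\kappa$. For $N'=N-\varphi_T$, Taylor expansion off $T$ gives
$$\|N'\|\lesssim\kappa^{3/2},\qquad\|N'-\widehat H(m)\|\lesssim\kappa\Omega+\kappa^{5/2}.\tag{9}$$
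If $b$ is a unit vector in the range of $\Pi_x$, then $P_Sb$ is regular of size $1$ and cost $\widetilde O(\omega_x)$. In $\langle P_Sb,N'\rangle$, cut off $P_Sb$ using Lemma 4.1(c), replace $N'$ by $\widehat H(m)$, and apply Lemma 4.1(d). The Gaussian main term vanishes, since $Z^3/3-qZ$ is orthogonal to linear forms when $\mathbb EZ^2=q$. This and Lemma 4.1(a) give
$$\|\Pi_xN'\|\lesssim\kappa^{3/2}\omega_x+\kappa\Omega,\qquad\|\Pi_x\varphi_T\|\lesssim(\omega_x+\Omega/\sqrt\kappa)\,\xi .\tag{10}$$
Summing over scales with (4), and using $\xi=O(\kappa)$, we get
$$\begin{aligned}\mathfrak c(GN')&\lesssim\kappa^{3/2}+\kappa^{3/5}\Omega,\\ \mathfrak c(G_0N')&\lesssim\kappa^{3/2+1/40}+\kappa^{3/5}\Omega,\\ \mathfrak c(G\varphi_T)&\lesssim\xi+\kappa^{1/10}\Omega .\end{aligned}\tag{11}$$
Absorbing the multiples of $\Omega$ gives $\Omega\lesssim\kappa^{3/2}+\xi\lesssim\kappa$.

*Step 3: large coordinates.* By (10), $\|G_0N'\|\lesssim\kappa^{3/5}$. So $z^\circ=P_S(a+Gs+Gr-G_0N')$ is regular of size $\sqrt\kappa$ and cost $\widetilde O(\kappa^{3/2+\alpha}+\kappa^{3/5}\Omega)$. By (8),
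$$\langle\varphi_T,G\varphi_T\rangle=\langle\varphi_T,z^\circ-m\rangle-\langle\varphi_T,G_1N'\rangle .$$
The left side is at least $\frac14\|(1-\Pi)\varphi_T\|^2\ge\xi^2/8$, by (10). On the right, replacing $z^\circ$ by its bounded approximation from Lemma 4.1(c) makes the first term nonpositive. Indeed, on $T$ the number $\varphi(m_i)$ has the sign of $m_i$, and $|m_i|>\Lambda\sqrt\kappa$. Hence
$$\xi\lesssim\kappa^{3/2+\alpha}+\kappa^{3/5}\Omega+\|P_TG_1N'\|.\tag{12}$$

We use (12) twice. First, $\|G_1N'\|\lesssim\kappa^{29/20}$ gives $\xi,\Omega\lesssim\kappa^{29/20}$. Then $|T|\le\kappa n$, and (10) gives $\|GN\|\lesssim\kappa$. So (8) yields $\|m-a\|\lesssim\kappa^{3/5}$, and (9) yields
$$\|G_1(N'-\widehat H(a))\|\lesssim\kappa^{8/5}/x_1\le\kappa^{31/20}.\tag{13}$$
Second, Lemma 4.1(e) gives $\|P_TG_1\widehat H(a)\|\lesssim\kappa^{39/20}$. Now (12) and (13) give $\xi\lesssim\kappa^{3/2+\alpha}$, and therefore $\Omega\lesssim\kappa^{3/2}$. This proves (6).

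*Step 4: conclusion.* By (8), $M+G_1\widehat H(a)=a+Gs+y$, where
$$y=Gr-G_0N'-G\varphi_T-G_1(N'-\widehat H(a)).$$
The bounds above give $\|y\|\lesssim\kappa^{3/5}$ and $\mathfrak c(y)\lesssim\kappa^{3/2+\alpha}$. Restricting this identity to $S$ proves the regularity of $z$. Restricting it to $C$ and using Lemma 4.1(a), (b) and (e) proves (7). $\square$

We next turn this into a rule for computing averages. Let $M,M'$ be admissible for the same $C$ and $\kappa$. Let $w$ satisfy
$$\|w\|\le1,\qquad\langle w,L(1-\Pi)w\rangle\le\kappa^2 .$$
Put $b=P_S\Pi_{x_1}w$ and $w_1=(1-\Pi_{x_1})w$. The piece of $w$ at a scale $x>x_0$ has norm at most $\kappa\sqrt{2/x}$. It follows that $b$ is regular of size $1$ and cost $\widetilde O(\kappa x_1^{1/4})=\widetilde O(\kappa^{1+\alpha})$, and that
$$\|w_1\|\le\kappa^{39/40},\qquad\|P_C\Pi_{x_1}w\|\lesssim\kappa,\qquad\|b-\Pi w\|\lesssim\kappa^{3/10}.\tag{14}$$
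Let $(Z,Z',B)$ be centered Gaussian, with covariance equal to the Gram matrix of $(m,m',P_Sw)$. Put $H=Z^3/3-qZ$ and $H'=Z'^3/3-q'Z'$.

**Lemma 5.2 (Corrected Gaussian averages).** *Let $f$ be a fixed polynomial in three variables, of degree at most six and homogeneous of degree $d$ in the first two. Let $\widehat f$ be $f$ with cutoffs at $\Lambda\sqrt\kappa$, $\Lambda\sqrt\kappa$ and $\Lambda$ in its three variables. Then*
$$\operatorname{Av}\widehat f(m,m',b)=\mathbb E\big[f-H\,\partial_1f-H'\,\partial_2f\big]+\widetilde O(\kappa^{d/2+1+\alpha}),\tag{15}$$
$$\langle\widehat f(m,m',b),G_1\widehat f(m,m',b)\rangle=\mathbb E(f^\perp)^2+\widetilde O(\kappa^{d+\alpha}).\tag{16}$$

*Proof.* Write $m=z-\rho$ with $\rho=P_SG_1\widehat H(a)$, and likewise for $m'$. Then $\|\rho\|\lesssim\kappa^{29/20}$.

We first compare Gram matrices. Both $G_1\widehat H(a)$ and $w_1$ are orthogonal to $V$. So (6) and (14) give
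$$\langle\rho,m\rangle,\ \langle\rho,m'\rangle\lesssim\kappa^{41/20},\qquad\langle\rho,b\rangle,\ \langle m,w_1\rangle\lesssim\kappa^{31/20},\qquad\|b\|^2-\|P_Sw\|^2\lesssim\kappa^{39/20},$$
and the same with the roles of $M,M'$ exchanged. Now divide the first two vectors of each triple by $\sqrt\kappa$, and $f$ by $\kappa^{d/2}$. In these units the Gram matrices of $(z,z',b)$ and $(m,m',P_Sw)$ differ by $\widetilde O(\kappa^{21/20})$. Both triples are within $\widetilde O(\kappa^{1/10})$ of $(a,a',\Pi w)$, and $\|\rho\|\lesssim\kappa^{19/20}$.

Expand $\widehat f$ around $(z,z',b)$. Lemma 4.1(d) evaluates the constant term with error $\widetilde O(\kappa^{1+\alpha})$. The quadratic remainder is $\widetilde O(\kappa^{19/10})$. In the linear terms, replace $(z,z',b)$ by $(a,a',\Pi w)$ and drop $P_S$, at a cost of $\widetilde O(\kappa^{21/20})$. Lemma 4.1(e) then evaluates them with error $\widetilde O(\kappa^{1+1/40})$. This proves (15).

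For (16), the replacement by $(a,a',\Pi w)$ costs $\widetilde O(\kappa^{1/10}/x_1)$, and Lemma 4.1(e) applies again. $\square$

## 6 No coexistence below the threshold

**Proposition 6.1 (Monotonicity between admissible points).** *Let $A<1$ and $|C|\le A\tau^2n$. Let $M,M'\in(-1,1)^n$ be admissible for $C$ at a level $\kappa\le2\max(\tau,q,q')$. For small $\tau$,*
$$\langle\nabla F(M')-\nabla F(M),M-M'\rangle\ge c_A\kappa^2\|M-M'\|^2,$$
*where $c_A>0$ depends only on $A$.*

*Proof.* Write $M-M'=\theta w$, with $\theta>0$ chosen so that $\kappa^2\|w\|^2+\langle w,Lw\rangle=\kappa^2$. By (3), the left side equals $\theta^2\mathcal Q$, where
$$\mathcal Q=\beta\langle w,Lw\rangle+\Big(\tau^2-\beta^2\frac{Q+Q'}2\Big)\|w\|^2-\frac{\beta^2}2\langle M+M',w\rangle^2+\operatorname{Av}\big(\psi(M,M')w^2\big)$$
and $\psi$ is the divided difference of $\varphi$.

Since $\varphi'(y)\ge y^2+y^4$, we have $\psi\ge\psi_2+\psi_4$, where $\psi_2,\psi_4\ge0$ are the divided differences of $y^3/3$ and $y^5/5$. Let $\widehat\psi$ be $(\psi_2+\psi_4)(m,m')$ with cutoffs at $\Lambda\sqrt\kappa$. It vanishes on $C$, and $w=b+w_1$ on $S$. Hence
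$$\operatorname{Av}(\psi w^2)\ge\operatorname{Av}(\widehat\psi b^2)+2\langle\widehat\psi b,w_1\rangle .$$
For $0<\gamma\le1/2$, completing the square gives
$$(1-\gamma)\langle w,Lw\rangle+2\langle\widehat\psi b,w_1\rangle\ge-(1+2\gamma)\langle\widehat\psi b,G_1\widehat\psi b\rangle .$$
Cutting off $b$ can only decrease $\operatorname{Av}(\widehat\psi b^2)$. In the vector $\widehat\psi b$, cutting off $b$ and dropping $\psi_4$ cost $\widetilde O(\kappa^2)$ in norm. So Lemma 5.2 applies to both expressions.

We also have $Q\le q+A\tau^2$ and $Q'\le q'+A\tau^2$. By (14), $\|P_Cw\|\lesssim\kappa^{39/40}$, so the other contributions of $C$ are $\widetilde O(\kappa^{2+\alpha})$. We obtain
$$\mathcal Q\ge\gamma\langle w,Lw\rangle+(1-A)\tau^2\|w\|^2+J_1+J_2-2\gamma\,\mathbb E\big((\psi_2B)^\perp\big)^2-\widetilde O(\kappa^{2+\alpha}),\tag{17}$$
where, with $\psi_j=\psi_j(Z,Z')$,
$$J_1=\mathbb E\psi_2B^2-\beta^2\Big[\frac{q+q'}2\,\mathbb EB^2+\frac12\big(\mathbb E(Z+Z')B\big)^2\Big],$$
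$$J_2=\mathbb E\psi_4B^2-\mathbb EB^2(H\partial_1\psi_2+H'\partial_2\psi_2)-\mathbb E\big((\psi_2B)^\perp\big)^2 .$$

These terms can be computed exactly, because $\Delta:=Z-Z'=\theta B$. We have $\psi_2\Delta=H-H'+qZ-q'Z'$, so $(\psi_2\Delta)^\perp=H-H'$ and
$$\mathbb E\psi_2\Delta^2=\frac{q+q'}2\mathbb E\Delta^2+\frac12(q-q')^2 .$$
Thus $J_1=(1-\beta^2)\,\mathbb E\psi_2B^2\ge0$.

Next, $\Delta\,\partial_1\psi_2=Z^2-\psi_2$ and $\Delta\,\partial_2\psi_2=\psi_2-Z'^2$. The two occurrences of $\mathbb E(H-H')^2$ in $\theta^2J_2$ therefore cancel, leaving
$$\theta^2J_2=\mathbb E\,\Delta\Big[\Big(\frac{Z^5}5-Z^2H\Big)-\Big(\frac{Z'^5}5-Z'^2H'\Big)\Big].$$
The linear part of $Z^5/5-Z^2H$ is $(3q^2-2q^2)Z$. Hence
$$\theta^2J_2=\mathbb E\,\Delta(q^2Z-q'^2Z')=\frac{q^2+q'^2}2\mathbb E\Delta^2+\frac12(q^2-q'^2)(q-q'),$$
and $J_2\ge\frac12(q^2+q'^2)\,\mathbb EB^2$.

Finally, $(1-A)\tau^2+\frac12(q^2+q'^2)\ge(1-A)\kappa^2/8$, while $\mathbb E((\psi_2B)^\perp)^2=O(\kappa^2\|w\|^2)$ with an absolute constant. Choose $\gamma$ to be a small multiple of $1-A$. Then (17) gives $\mathcal Q\ge\gamma\kappa^2-\widetilde O(\kappa^{2+\alpha})\ge\gamma\kappa^2/2$. Since $\theta\ge\|M-M'\|$, the claim follows. $\square$

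*Proof of Theorem 1.2(a).* Let $h$ be supported on $C$, with $|C|\le A\tau^2n$. Let $M'$ maximize $F_h$, and suppose $F_h(M_0)\ge F_h(M')-\delta$, where $\delta$ is small in terms of $\tau$. Let $M$ maximize $F_h-\sqrt\delta\,\|\cdot-M_0\|^2$. Both $M$ and $M'$ are interior, since $I$ has infinite slope at $\pm1$. Moreover,
$$\|M-M_0\|\le\delta^{1/4},\qquad\|\nabla F_h(M)\|\le2\delta^{3/4},\qquad F_h(M)\ge\max F_h-\delta .$$
The field terms at $M$ and $P_CM$ agree, so $F(M)\ge F(P_CM)-\delta\ge F(0)-O(\tau^2)$. Corollary 2.3 gives $Q=O(\sqrt\tau)$, and likewise $Q'=O(\sqrt\tau)$.

Let $\kappa$ be the smallest level that is at least $\max(q,q')$. By (3), both points are admissible. Proposition 6.1 gives $\|M-M'\|\le2\delta^{3/4}/(c_A\tau^2)$.

Thus for every $\eta>0$ there is $\delta>0$, independent of $h$ and $n$, such that all $\delta$-maximizers of $F_h$ lie within $\eta$ of $M'$. For any unit vector $e$, Proposition 2.2(a) and (c) give
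$$\mu_h\big(\langle e,X-M'\rangle\ge2\eta\big)\le e^{-\delta n/2}.$$
Hence $\|\operatorname{Cov}\mu_h\|_{\rm op}/n\le4\eta^2+o(1)$, uniformly in $h$. Pinnings are covered because $\mu^\sigma=\lim_{R\to\infty}\mu_{R\sigma}$. $\square$

## 7 Two wells above the threshold

Let $A>1$, and let $u$ be the top eigenvector, normalized so that $\|u\|=1$. Thus $Lu=0$. Let $C$ consist of the $\lfloor A\tau^2n\rfloor$ sites with smallest $|u_i|$, and put $\varepsilon=|C|/n$. The empirical law of $u$ is asymptotically standard Gaussian, so $|u_i|\le2\varepsilon$ on $C$.

Given $u$, the space $V\cap u^\perp$ is Haar in $u^\perp$. The net argument of Lemma 4.1 gives $\|P_Ce\|=\sqrt\varepsilon+\widetilde O(\kappa^{21/20})$ for all its unit vectors $e$. Therefore, with high probability, at every level $\kappa\ge\sqrt A\,\tau$,
$$\Pi P_Ce=\varepsilon\big(e-\langle u,e\rangle u\big)+\widetilde O(\kappa^{41/20}\|e\|),\qquad e\in V.\tag{18}$$

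**Lemma 7.1 (Signs that miss the edge).** *With high probability there is $\sigma\in\{\pm1\}^C$ with $\|(L+\tau^2)^{-1}\sigma\|\lesssim\tau^{11/20}$.*

*Proof.* We use the vertex argument from discrepancy theory [14]. Work at the smallest level $\kappa\ge\sqrt A\,\tau$, and let $y$ be a vertex of $\{y\in[-1,1]^C:\Pi y=0\}$. All but at most $\operatorname{rank}\Pi\le\kappa^{21/10}n$ of its coordinates in $C$ equal $\pm1$. By Lemma 4.1(a),
$$\|(L+\tau^2)^{-1}y\|\le\|Gy\|\lesssim\kappa^{3/5}.$$
Round the fractional coordinates independently and without bias to obtain $\sigma$. By concentration in $O$, every diagonal entry of $(L+\tau^2)^{-2}$ is within $o(1)$ of its normalized trace, which is $O(1/\tau)$. Hence $\mathbb E\|(L+\tau^2)^{-1}(\sigma-y)\|^2=O(\tau^{11/10})$, and some rounding has the required property. $\square$

Fix this $\sigma$. Let $\Phi(t)$ be the maximum of $F$ on its face subject to $\langle u,M\rangle=t$.

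**Proposition 7.2 (The double-well profile).** *With high probability, for all $|t|\le A\sqrt\tau$,*
$$\Phi(t)-\Phi(0)=\frac{\varepsilon t^2}2-\frac{(\tau+t^2)^3-\tau^3}6+\widetilde O(\tau^{3+\alpha}).\tag{19}$$
*Every maximizer of $F$ on the face satisfies $|\langle u,M\rangle|\le A\sqrt\tau$.*

*Proof.* Let $M$ maximize, on the face, either $F$ or the penalized functional $F-\tau^2|\langle u,\cdot\rangle-t|$. Put $t'=\langle u,M\rangle$. The free coordinates of $M$ are interior, so (3) gives
$$\beta LM+(\tau^2-\beta^2Q)m+\varphi(m)=\beta s+\lambda P_Su,\qquad|\lambda|\le\tau^2 .\tag{20}$$
In the first case $\lambda=0$. In the second, $\lambda=-\tau^2\operatorname{sgn}(t'-t)$ unless $t'=t$.

Comparing $M$ with the point $\sigma$ and using Corollary 2.3 gives $Q=\varepsilon+q=O(\sqrt\tau)$. So $M$ is admissible at the smallest level $\kappa\ge\max(\sqrt A\,\tau,q)$. This level is comparable to $\tau+q$.

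*The reduced equation.* We project (20) onto $V$. Let $w\in V$ be a unit vector, so that $b=P_Sw$. By (6) and Lemma 4.1(a) and (c), the sites in $T$ and those with $|b_i|>\Lambda$ contribute $\widetilde O(\kappa^{5/2+\alpha})$ to $\langle b,\varphi(m)\rangle$. The same bound holds for their contribution to the cut-off version of $b(m^3/3+m^5/5)$. At the other sites, $\varphi(m)=m^3/3+m^5/5+\widetilde O(\kappa^{7/2})$. Now (15), with $M'=M$, gives
$$\begin{aligned}\langle w,\varphi(m)\rangle&=\mathbb E\,B\Big(\frac{Z^3}3+\frac{Z^5}5-Z^2H\Big)+\widetilde O(\kappa^{5/2+\alpha})\\&=(q+q^2)\langle w,m\rangle+\widetilde O(\kappa^{5/2+\alpha}).\end{aligned}$$
By (7), (18) and $\|\Pi P_C\|_{\rm op}\lesssim\kappa$,
$$\Pi s=\Pi\sigma-\varepsilon a+\varepsilon t'u+\widetilde O(\kappa^{5/2+\alpha}).$$
Also $\Pi m=a+\widetilde O(\kappa^2)$, $\|P_Cu\|=O(\tau^3)$, and
$$\tau^2-\beta^2Q+q+q^2=(\tau+q)^2-\varepsilon+O(\kappa^3).$$
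On substituting into (20), the terms $-\varepsilon a$ on the two sides cancel. We are left with
$$\big(\beta L+(\tau+q)^2\big)a=\beta\Pi\sigma+(\lambda+\varepsilon t')u+\widetilde O(\kappa^{5/2+\alpha}).\tag{21}$$
The component of (21) orthogonal to $u$, together with Lemma 7.1, gives $\|a-t'u\|\lesssim\kappa^{1/2+\alpha}$. By (6), $q=t'^2+\widetilde O(\kappa^{1+\alpha})$. In particular, $\kappa$ is comparable to $\tau+t'^2$. Since $|\langle u,\sigma\rangle|\le2\varepsilon^2$, the component along $u$ gives
$$\lambda=\big((\tau+t'^2)^2-\varepsilon\big)t'+\widetilde O(\kappa^{5/2+\alpha}).\tag{22}$$

*Consequences.* If $|t'|>A\sqrt\tau$, the main term in (22) dominates, so $\lambda$ is nonzero and has the sign of $t'$. This is impossible in both cases. Thus $|t'|\le A\sqrt\tau$ and $\kappa=O(\tau)$. Then $|\lambda|=O(\tau^{5/2})<\tau^2$, which forces $t'=t$ in the penalized case.

It follows that $\Phi(t)$ equals the penalized maximum, so $\Phi$ is Lipschitz on this interval. Perturbing $M$ in the directions $\pm P_Su$ shows that $\Phi'(t)=-\lambda$ wherever $\Phi$ is differentiable. Integrating (22) proves (19). $\square$

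*Proof of Theorem 1.2(b).* The main term in (19) is maximal at $t^2=\sqrt\varepsilon-\tau$, where it equals
$$\tfrac16(\sqrt\varepsilon-\tau)^2(2\sqrt\varepsilon+\tau).$$
Choose $t_0^2=\tau^{1+\alpha/2}$. For $|t|\le t_0$ we have $\Phi(t)-\Phi(0)\lesssim\tau^{3+\alpha/2}$.

Apply Proposition 2.2(a) to the slab within the face and to the whole face, and Proposition 2.2(b) to the two wells. The hypothesis of Lemma 2.4 then holds with
$$c=\tfrac16(\sqrt A-1)^2(2\sqrt A+1)\tau^3-\widetilde O(\tau^{3+\alpha/2}),\qquad D=\widetilde O(\tau^{3+\alpha})\,n .$$
Since $\alpha/2>1/200$, this proves the mixing bound.

Balancing the wells takes $\widetilde O(\tau^{2+\alpha/2})\,n$ further spins. Running the construction with $(1+A)/2$ in place of $A$ leaves room for them, and gives the pinning $\sigma'$. $\square$

## 8 Interpretation for spectral independence

Spectral independence [15] asks for bounded influence matrices under all pinnings. Since spin variances are at most one, a covariance of norm $cn$ forces an influence eigenvalue of order $n$. By Theorem 1.1, the zero-field SK model therefore fails this condition for every $\beta\in[7/8,1)$.

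The values of the pins matter. If they are drawn from $\mu_0$, the expected conditional covariance is at most $\operatorname{Cov}\mu_0$, which has bounded norm with high probability [16]. Arguments that use only typical conditionings are thus not excluded.

Theorem 1.2 also shows how sparse the obstruction of [1] can be made. The finite field $R\sigma'$ inherits the covariance bound for large $R$. As $\beta\uparrow1$, the smallest support of a field that creates a covariance of order $n$ is therefore $(1+o(1))(1-\beta)^2n$, and pinning alone attains it.

We have not proved that Glauber dynamics mixes rapidly under every smaller pinning. Part (a) rules out a second well of comparable free energy, but not a metastable well of exponentially small mass.

## References

1. GPT-5.6 Sol, *A rigorous disorder-adaptive external-field obstruction for uniform rapid mixing in the SK model.*
2. S. Gufler, A. Schertzer, M. A. Schmidt, *On the concavity of the TAP free energy in the SK model*, arXiv:2209.08985.
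3. R. Eldan, F. Koehler, O. Zeitouni, *A spectral condition for spectral gap: fast mixing in high-temperature Ising models*, Probab. Theory Related Fields 182 (2022).
4. N. Anari, F. Koehler, T.-D. Vuong, *Trickle-down in localization schemes and applications*, STOC 2024.
5. S. Wang, *Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$*, arXiv:2608.22159.
6. M. Boban, A. Li, S. Oveis Gharan, *Rank-1-perturbed trickledown theorems*, arXiv:2609.13138.
7. OpenAI, *A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase*, preprint, 2026.
8. H. Du, B. Huang, S. Mohanty, A. Rajaraman, *Sampling from the Sherrington–Kirkpatrick model up to criticality*, arXiv:2610.17717.
9. W.-K. Chen, D. Panchenko, E. Subag, *The generalized TAP free energy*, arXiv:1812.05066.
10. F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. 233 (2003). For random fields, see M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Section 1.3.
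11. E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014).
12. A. Javanmard, A. Montanari, *State evolution for general approximate message passing algorithms, with applications to spatial coupling*, Inf. Inference 2 (2013).
13. V. Milman, G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Springer, 1986.
14. J. Beck, T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. 3 (1981).
15. N. Anari, K. Liu, S. Oveis Gharan, *Spectral independence in high-dimensional expanders and applications to the hardcore model*, FOCS 2020.
16. A. El Alaoui, J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, Electron. Commun. Probab. 29 (2024).
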